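# Extrapolating Solutions of the Approximate Linear Program: A Performance Bound Linear in the Horizon

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the approximate linear program of an $\alpha$-discounted Markov decision process with $d$ arbitrary features and approximation error $\epsilon$. De Farias and Weber showed that a cost vector obtained from fixed point equations yields a policy with loss at most $2\epsilon/(1-\alpha)^2$. We take the initial distribution as cost vector, draw two near-optimal solutions at random, and extrapolate from one through the other. For $0<\delta\le1$, the greedy policy then loses at most $(2\alpha+\delta)\epsilon/(1-\alpha)$ with probability $\Omega(\delta)^d$, whatever the discount factor and the numbers of states and actions. The result extends to Lyapunov-weighted norms, and gives a controller with loss linear in the horizon that uses no simulation. The constant $2\alpha$ is optimal for greedy policies, and an exponential dependence on $d$ is unavoidable for methods of this kind.**

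## I. Introduction

Approximate linear programming (ALP), proposed in [1] and analyzed in [2], fits the cost-to-go function of a large Markov decision process (MDP) by maximizing a weighted sum of its values under the Bellman inequalities. The resulting policy depends on the weights, which form the cost vector of the program. De Farias and Weber [3] proved that some cost vector gives a loss proportional to the best approximation error of the architecture. Their bound is quadratic in the horizon $1/(1-\alpha)$. They contrasted it with the linear bound of Van Roy [4] for state aggregation, and left both a stronger bound and an algorithm for future work.

In this paper, we first remove one factor of the horizon from their theorem, under the same assumptions on the MDP and the features. The cost vector is the initial distribution, so there is no fixed point to find. What changes is the way a policy is read from the program. The feasible polyhedron consists of lower bounds on the cost-to-go, and we show that a reflected copy of it consists of upper bounds on the cost of their own greedy policies. The position of this copy is unknown, but the copy is so large that a random extrapolation hits it with a probability bounded below independently of the MDP.

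We then turn this result into a controller that never simulates or evaluates a policy. Finally, we show that the two prices we pay are necessary. Policies greedy with respect to optimal solutions of the ALP cannot beat the quadratic bound, for any state-relevance weights. And a rule that works from the feasible polyhedron needs exponentially many attempts in the number of features.

## II. ALP and state-relevance weights

### A. The approximate linear program

Consider an MDP with finite state space $S$, finite action sets, costs $g_a(x)$, transition probabilities $P_a(x,y)$ and discount factor $\alpha\in(0,1)$. Write
$$(T_aJ)(x)=g_a(x)+\alpha\sum_yP_a(x,y)J(y),\qquad (TJ)(x)=\min_a(T_aJ)(x).$$
The cost-to-go of a policy $u$ is $J_u$, and the optimal one is $J^*$. A stationary policy $u$ is *greedy* for $J$ if $T_uJ=TJ$. We fix an optimal stationary policy and denote its transition matrix and operator by $P_*$ and $T_*$. It is used only in the analysis. Inequalities between vectors are componentwise.

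Let $\Phi$ be a matrix whose $d$ columns are linearly independent features, and let $\Phi(x)$ be its row at $x$. For a distribution $c$ on $S$, the vector of state-relevance weights, the ALP is
$$\ell(c)=\max_{r\in R}c^T\Phi r,\qquad R=\{r\in\mathbb R^d:\ T\Phi r\ge\Phi r\}.\tag{1}$$
By monotonicity of $T$, every $r\in R$ satisfies $\Phi r\le J^*$.

### B. Known performance bounds

*Definition 1 (Lyapunov function [2]):* A positive function $V=\Phi v$ is Lyapunov with rate $\beta<1$ if $\alpha\sum_yP_a(x,y)V(y)\le\beta V(x)$ for all $x$ and $a$.

We fix such a function throughout. When the all-ones vector $e$ is in the span of the features, one may take $V=e$ and $\beta=\alpha$. Let $\|J\|_{1,c}=\sum_xc(x)|J(x)|$ and $\|J\|_{\infty,1/V}=\max_x|J(x)|/V(x)$. Put
$$\epsilon=\min_r\|J^*-\Phi r\|_{\infty,1/V},$$
and let $r^*$ attain the minimum. The result we improve is the following.

*Theorem 1 (Theorem 4 in [3]):* For an initial distribution $\nu$, there are weights $c$, an optimal solution $r$ of (1), and a policy $u$ greedy for $\Phi r$, such that
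$$\|J_u-J^*\|_{1,\nu}\le\frac{2\,c^TV}{(1-\alpha)(1-\beta)}\,\epsilon.\tag{2}$$

Later work on the weights includes the smoothed ALP [5], whose performance bound again assumes self-consistent weights, and self-guided ALPs [6]. Li et al. [7] give an iteration on the weights that converges under sufficient smoothing, with an a posteriori bound on the loss. The LP-based planner of [8] assumes a set of core states, and its loss bound is of order $\epsilon/(1-\alpha)^2$.

A good greedy policy always exists: for $V=e$, any policy greedy for $\Phi r^*$ loses at most $2\alpha\epsilon/(1-\alpha)$ [9]. The difficulty is to find one without knowing $J^*$. For general features, the closest result that we know leaves linear programming.

*Theorem 2 (Theorem 13 in [10]):* Let $V=e$. A global minimizer of $\|T\Phi r-\Phi r\|_\infty$ over $R$ has a greedy policy $u$ with $\|J_u-J^*\|_\infty\le2(1+\alpha)\epsilon/(1-\alpha)$.

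This minimization is an NP-hard bilinear program with variables for every state and action. Alternatively, one could search a grid of weight vectors. Since the ALP locates $\Phi r^*$ only to within order $\epsilon/(1-\alpha)$, a grid of mesh $\epsilon$ has $(1-\alpha)^{-\Omega(d)}$ points. TensorPlan [11] needs only a simulator, but its query bound is exponential in the number of actions. In contrast, the number of policies that we examine depends on neither the horizon, the states nor the actions.

## III. Performance bounds for extrapolated solutions

### A. Reflecting the feasible polyhedron

Call a finite set $\mathcal C$ of distributions *admissible* if the rows $\Phi(x)$, over the states charged by some $c\in\mathcal C$, span $\mathbb R^d$. The main example is $\mathcal C=\{\nu\}$ with $\nu>0$. To a *tolerance* $\eta>0$, which is a guess for $\epsilon$, we associate
$$\sigma=\frac{2\eta}{1-\beta},\qquad\kappa=\frac{(1+\beta)\eta}{1-\beta},\qquad r^\pm=r^*\pm\kappa v .$$
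The numbers $\sigma$ and $\kappa$ are known, while the points $r^\pm$ are not.

*Definition 2 (near-optimal set):* For an admissible $\mathcal C$, let
$$K_\eta=\{r\in R:\ c^T\Phi r\ge\ell(c)-\sigma\,c^TV\ \text{ for all }c\in\mathcal C\}.$$

The first proposition uses the shift along a Lyapunov function introduced in [2].

*Proposition 1:* The set $K_\eta$ is bounded, and it has nonempty interior if $\mathcal C$ is a singleton. If $\eta>\epsilon$, then for any admissible $\mathcal C$:

(a) $|\Phi r^\pm-J^*|<\sigma V$ and $T_*\Phi r^+\le\Phi r^+$;

(b) $r^-$ is an interior point of $K_\eta$;

(c) $c^TJ^*-\ell(c)\le\sigma c^TV$ and $c^T(J^*-\Phi r)\le2\sigma c^TV$ for all $c\in\mathcal C$ and $r\in K_\eta$.

A feasible point satisfies the Bellman inequality for every action, and so for the unknown optimal one. Reflecting the point through $r^+$ reverses that inequality. This is the main observation of the paper.

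*Proposition 2 (reflection):* Let $\eta>\epsilon$, $t>0$, $r\in R$ and $J=\Phi\big((1+t)r^+-tr\big)$. Then $TJ\le J$, and every policy $u$ greedy for $J$ satisfies
$$J_u-J^*\le(1+t)\beta\sigma V+t\,(J^*-\Phi r).\tag{3}$$

Thus we need not come close to $r^*$. It suffices to hit $(1+t)r^+-tK_\eta$, a set comparable in size to $K_\eta$ itself.

*Definition 3 (extrapolated draw):* Let $r'$ and $r''$ be independent and uniform on $K_\eta$. The extrapolated draw with tolerance $\eta$ and step $t>0$ is
$$\tilde r=(1+t)(r'+2\kappa v)-t\,r''.$$

When $V=e$, the term in $v$ does not affect greedy actions, so one may simply use $r'+t(r'-r'')$.

*Proposition 3:* If $\eta>\epsilon$, then $\tilde r\in(1+t)r^+-tK_\eta$ with probability at least
$$p(d,t)=\Big(\frac t{1+t}\Big)^d\binom{2d}{d}^{-1}.$$
In particular, $p(d,t)\ge(t/8)^d$ for $t\le1$.

The volume computation behind this is of the Rogers–Shephard type [12]. The same binomial coefficient appears in Naszódi's bound for fractional illumination of convex bodies [13].

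### B. Cost vector and performance bound

We can now state the main result.

*Theorem 3 (Performance bound linear in the horizon):* Let $\mathcal C$ be admissible, $\eta>\epsilon$ and $t>0$. With probability at least $p(d,t)$, every policy $u$ greedy for $\Phi\tilde r$ satisfies
$$\|J_u-J^*\|_{1,\nu}\le\frac{(2\beta+6t)\,\nu^TV}{1-\beta}\,\eta\qquad\text{for all }\nu\in\mathcal C.\tag{4}$$

To compare with (2), take $\eta$ close to $\epsilon$ and $t$ small. The factor $c^TV/(1-\alpha)$ has been replaced by $\nu^TV$. In [3], $c$ is a limit of discounted occupancy measures, so the former is a sum $\sum_{s\ge0}\alpha^sE[V(X_s)]$ along a trajectory, of which we keep only the first term. For $V=e$, the bound goes from $2\epsilon/(1-\alpha)^2$ to $(2\alpha+6t)\eta/(1-\alpha)$.

Admissibility is no real restriction. If $\{\nu\}$ is not admissible, use $(1-\gamma)\nu+\gamma\nu'$ with $\nu'>0$. Since $J_u\ge J^*$, (4) then holds for $\nu$ with $\nu^TV$ increased by $\gamma\,\nu'^TV/(1-\gamma)$, and the probability bound does not depend on $\gamma$.

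Taking for $\mathcal C$ all point masses gives a bound for all initial states at once:
$$\|J_u-J^*\|_{\infty,1/V}\le\frac{2\beta+6t}{1-\beta}\,\eta .$$
Proposition 5 of [3] bounds this norm by $2\epsilon/(1-\beta)^2$, and only for features defined on a partition.

For $\mathcal C=\{\nu\}$, a single ALP is solved, and $K_\eta$ is its feasible set with one extra constraint. Nearly uniform points can be generated by standard polynomial-time random walks [14]. An error $\gamma$ in total variation per point lowers the success probability by at most $2\gamma$. As in [3], we assume access to the full constraint set.

It remains to select a successful draw and to dispense with knowledge of $\epsilon$. Fix an admissible $\mathcal C=\{\nu\}$, a step $t\in(0,1]$, a failure probability $\zeta\in(0,1)$ and any $\eta_0>0$. At stage $j=0,1,\dots$, with $\eta_j=(1+t)^j\eta_0$ and $\sigma_j=2\eta_j/(1-\beta)$:

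- Make $\lceil(8/t)^d\ln(1/\zeta)\rceil$ independent draws with tolerance $\eta_j$, and evaluate $\nu^TJ_u$ for one greedy policy of each.
- Let $\hat u$ be the cheapest policy seen so far. Stop if $\nu^TJ_{\hat u}-\ell(\nu)\le(\beta+3t)\sigma_j\nu^TV$.

*Theorem 4 (Unknown approximation error):* Let $\bar\epsilon=\max(\epsilon,\eta_0)$. With probability at least $1-\zeta$, the procedure stops within $1+\log_{1+t}\big(6\bar\epsilon/(t\eta_0)\big)$ stages, and
$$\|J_{\hat u}-J^*\|_{1,\nu}\le\frac{(2\beta+14t)\,\nu^TV}{1-\beta}\,\bar\epsilon .$$

### C. Control without simulation

Theorem 4 evaluates policies, as does the fixed point map of [3]. This can be avoided. A successful draw satisfies $T\Phi\tilde r\le\Phi\tilde r$ everywhere, and a controller can test this inequality at its current state.

Let $Z\subseteq S$ and $\Lambda\ge1$ be such that
$$\|\Phi w\|_{\infty,1/V}\le\Lambda\max_{z\in Z}\frac{|\Phi(z)w|}{V(z)}\qquad\text{for all }w\in\mathbb R^d.\tag{5}$$
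One may take $Z=S$ and $\Lambda=1$. One may also take $d$ states whose rows $\Phi(z)/V(z)$ have the largest absolute determinant, in which case Cramer's rule gives $\Lambda=d$. Such a set is a barycentric spanner [15].

Let $\mathcal C$ consist of the point masses on $Z$, and let $t=1$. The controller works through a sequence of independent draws. It uses the tolerances $\eta_0,2\eta_0,4\eta_0,\dots$ for $2\cdot8^d$ consecutive draws each, skipping those for which $K_\eta$ has empty interior. In state $x$:

- While $(T\Phi\tilde r)(x)>(\Phi\tilde r)(x)$, it replaces $\tilde r$ by the next draw.
- It takes an action greedy for $\Phi\tilde r$, and keeps $\tilde r$ for the next period.

*Theorem 5:* For every initial state $x$, the expected discounted cost $\hat J(x)$ of this controller satisfies
$$\hat J(x)-J^*(x)\le48\,\Lambda\,8^d\,\frac{\max(2\epsilon,\eta_0)}{1-\beta}\,V(x).$$

This bound includes the cost of all mistakes made along the way. For a fixed number of features it is linear in the horizon, with no logarithmic factor and no dependence on the number of actions.

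## IV. Examples and lower bounds

In this section $V=e$ and $H=1/(1-\alpha)$. The first two examples are variants of the standard tightness examples for greedy policies and state aggregation (see [4], [16]).

Take three states $o,x,y$, with the indicators of $\{o\}$ and $\{x,y\}$ as features. State $o$ is absorbing and costs nothing. In $x$, one may exit to $o$ at no cost or stay at cost $\gamma>0$. State $y$ has cost $-2$, and leads to $o$ with probability $q$ and to $x$ otherwise. Then $J^*=(0,0,-2)$ and $\epsilon=1$.

*Proposition 4:* Let $0<q<1$ and $\gamma<2\alpha/(1-\alpha+\alpha q)$. For all state-relevance weights and every optimal solution of (1), the greedy policy loses $\gamma H$ at $x$.

The loss can therefore be arbitrarily close to $2\alpha\epsilon H^2$, so no choice of weights alone improves the order of (2).

The same example shows what extrapolation contributes. Take $q=0$, $\gamma=16$, $\eta=2$, $t=1$, and all point masses for $\mathcal C$. Then
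$$K_\eta=\{r:\ -4H\le r_1\le0,\ \ -6H\le r_2\le-2H,\ \ r_2\le\alpha r_1\},$$
which has area at least $8H^2$. Within $K_\eta$, exiting is greedy only in the strip $r_1-16/\alpha\le r_2\le r_1+4$. A uniform point of $K_\eta$ falls there with probability $O(1/H)$ as $\alpha\to1$. The bound (4), however, is smaller than the loss $16H$ of staying. An extrapolated draw therefore gives the optimal policy with probability at least $p(2,1)=1/24$, for every $\alpha$.

The leading constant in (4) cannot be lowered.

*Proposition 5:* For every $\alpha$ and every $C<2\alpha$, there is an instance with $\epsilon=1$ in which every policy greedy for a function $\Phi r$ loses more than $CH$ at a given state.

We turn to the dependence on $d$. A *polyhedral rule* receives $S,\alpha,\Phi,\nu,\epsilon$ and the polyhedron $R$, and returns a policy at random. The policy may be randomized and history dependent. While running, it sees the actions, costs and transition probabilities of the states it visits, and of no others. Theorems 3 and 5 both describe such rules.

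*Proposition 6:* Let $d\ge2$ and $C\ge1$ be integers, and let $H\ge2Cd^2$. For every polyhedral rule, there is an instance with $d$ features on which the returned policy has loss at most $C\epsilon H$, from the initial distribution, with probability at most $8Cd^2\,2^{-d}$.

Hence the probability in Theorem 3 must decay exponentially in $d$, and the constant in Theorem 5 must grow exponentially. The proof uses the hidden target on a cube from [11, Section 3], with extra states that conceal the target from the ALP.

## V. Proofs of the results in sections III-A and III-B

*Proof of Proposition 1:* On $K_\eta$, the vector $J^*-\Phi r$ is nonnegative and $c^T(J^*-\Phi r)$ is bounded above for each $c\in\mathcal C$. So $\Phi(x)r$ is bounded at every charged state, and admissibility implies that $K_\eta$ is bounded. If $\mathcal C=\{c\}$ and $\hat r$ solves (1), then $\hat r-\sigma v/2$ satisfies all constraints of $K_\eta$ strictly, because $V-\alpha P_aV>0$.

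Now let $\eta>\epsilon$ and $\xi=\Phi r^*-J^*$. Then $|\xi|\le\epsilon V$, and $|\alpha P_a\xi-\xi|\le(1+\beta)\epsilon V$ for every action. Since $\kappa+\eta=\sigma$, we have $|\Phi r^\pm-J^*|<\sigma V$. From $T_*J^*=J^*$, $T_aJ^*\ge J^*$ and $\kappa(1-\beta)=(1+\beta)\eta$, we get
$$\begin{aligned}T_*\Phi r^+-\Phi r^+&=(\alpha P_*-I)(\xi+\kappa V)\le-(1+\beta)(\eta-\epsilon)V<0,\\ T_a\Phi r^--\Phi r^-&\ge(\alpha P_a-I)(\xi-\kappa V)\ge(1+\beta)(\eta-\epsilon)V>0.\end{aligned}$$
The first line completes (a). The second shows that $r^-$ satisfies the constraints of $R$ strictly. Moreover,
$$\ell(c)\ge c^T\Phi r^->c^TJ^*-\sigma c^TV\ge\ell(c)-\sigma c^TV.$$
This gives (b) and the first part of (c). The second part of (c) follows from the first and Definition 2. ■

*Proof of Proposition 2:* The map $T_*$ is affine, and the coefficients $1+t$ and $-t$ sum to one. Also $T_*\Phi r\ge T\Phi r\ge\Phi r$. With Proposition 1(a), this gives
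$$TJ\le T_*J=(1+t)T_*\Phi r^+-tT_*\Phi r\le(1+t)T_*\Phi r^+-t\Phi r\le J.\tag{6}$$
We finish with the standard monotonicity argument [16]. If $u$ is greedy for $J$, then $T_uJ=TJ\le J$. The iterates $T_u^kJ$ therefore decrease to $J_u$, and $J_u\le TJ$. By (6),
$$J_u-J^*\le(1+t)(T_*\Phi r^+-J^*)+t(J^*-\Phi r).$$
Finally, $T_*\Phi r^+-J^*=\alpha P_*(\Phi r^+-J^*)\le\beta\sigma V$. ■

*Proof of Proposition 3:* By Proposition 1, $B=K_\eta-r^-$ is a convex body with $0$ in its interior. Its gauge $h(y)=\inf\{s>0:y\in sB\}$ is positively homogeneous and subadditive. Put $y'=r'-r^-$, $y''=r''-r^-$ and $\lambda=(1+t)/t$. Since $r^+=r^-+2\kappa v$,
$$\tilde r=(1+t)r^+-t\,(r^-+y''-\lambda y').$$
We must therefore bound from below the volume of
$$A=\{(y',y'')\in B\times B:\ y''-\lambda y'\in B\}.$$
Let $D=\{(y',y):\lambda h(y')+h(y)\le1\}$, a subset of $B\times B$ since $\lambda>1$. The map $(y',y)\mapsto(y',y+\lambda y')$ preserves volume, and by subadditivity it sends $D$ into $A$. A uniform point of $B$ has gauge at most $s$ with probability $s^d$, for $0\le s\le1$. Hence
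$$\frac{\operatorname{vol}A}{(\operatorname{vol}B)^2}\ge\frac{\operatorname{vol}D}{(\operatorname{vol}B)^2}=d\int_0^1\Big(\frac{1-s}\lambda\Big)^ds^{d-1}\,\mathrm ds=\lambda^{-d}\frac{(d!)^2}{(2d)!}.$$
The last claim follows from $\binom{2d}d\le4^d$. ■

*Proof of Theorem 3:* On the event of Proposition 3, inequality (3) holds for some $r\in K_\eta$. Multiply it by $\nu^T$ and apply Proposition 1(c):
$$\|J_u-J^*\|_{1,\nu}\le\big((1+t)\beta+2t\big)\sigma\,\nu^TV\le(\beta+3t)\sigma\,\nu^TV.$$
This is (4). ■

*Proof of Theorem 4:* Let $k$ be the first index with $\eta_k>\epsilon$, so that $\eta_k\le(1+t)\bar\epsilon$. Regard the draws of stage $k$ as made in advance. With probability at least $1-\zeta$, one of them satisfies (4). Assume that this happens.

If the procedure stops before stage $k$, the stopping test and $\ell(\nu)\le\nu^TJ^*$ bound the loss by $(\beta+3t)\sigma_k\nu^TV$. Otherwise the same bound holds from stage $k$ on, because $\hat u$ is the cheapest policy seen. The stated bound follows from $(\beta+3t)(1+t)\le\beta+7t$.

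From stage $k$ on, Proposition 1(c) gives
$$\nu^TJ_{\hat u}-\ell(\nu)\le(\beta+3t+1)\sigma_k\nu^TV.$$
The test is thus passed once $\eta_j\ge(1+\frac1{3t})\eta_k$. So the last tolerance used is at most $(1+t)^2(1+\frac1{3t})\bar\epsilon\le6\bar\epsilon/t$, which bounds the number of stages. ■

## VI. Proofs of the results in sections III-C and IV

*Proof of Theorem 5:* Let $\tilde r^{(i)}$ be the $i$th draw, and let $\sigma^{(i)}$ be its value of $\sigma$. Let $\bar\eta\le\max(2\epsilon,\eta_0)$ be the first tolerance above $\epsilon$, with associated $\bar\sigma$ and $\bar r^-$. By Proposition 1(b), no tolerance from $\bar\eta$ on is skipped.

Let $G$ be the index of the first draw that has tolerance above $\epsilon$ and falls in the set of Proposition 3. By Proposition 2, the controller never moves past draw $G$. Each block of draws with tolerance above $\epsilon$ misses that set with probability at most $(1-8^{-d})^{2\cdot8^d}\le\exp(-2)$. The values of $\sigma$ below $\bar\sigma$ sum to at most $\bar\sigma$. Therefore $G$ is finite almost surely, and
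$$E\sum_{i\le G}\sigma^{(i)}\le2\cdot8^d\,\bar\sigma\Big(1+\sum_{j\ge0}2^j\exp(-2j)\Big)\le4.75\cdot8^d\,\bar\sigma.\tag{7}$$

Next we bound the distance between draws. For $z\in Z$, let $\ell_z$ be the value of (1) for the point mass at $z$. Points of $K_\eta$ satisfy $\ell_z-\sigma V(z)\le\Phi(z)r\le\ell_z$. Since $\tilde r=2r'-r''+4\kappa v$ and $\sigma/2\le\kappa\le\sigma$,
$$0\le\Phi(z)\tilde r^{(i)}-\ell_z\le5\sigma^{(i)}V(z).$$
Using (5) and $\Phi\bar r^-\le J^*$, we obtain
$$\begin{aligned}\Phi\tilde r^{(i)}-\Phi\tilde r^{(j)}&\le5\Lambda\sigma^{(i)}V\qquad(j<i),\\ \Phi\tilde r^{(i)}-J^*&\le\Phi(\tilde r^{(i)}-\bar r^-)\le\Lambda(5\sigma^{(i)}+\bar\sigma)V.\end{aligned}\tag{8}$$

Now condition on the whole sequence of draws, which is independent of the randomness in the transitions. Let $X_s$ and $a_s$ be the state and action at time $s$, and let $W_s$ be the function $\Phi\tilde r$ used to choose $a_s$. The test ensures that
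$$g_{a_s}(X_s)\le W_s(X_s)-\alpha(P_{a_s}W_s)(X_s).$$
At most $G$ different functions occur, so we may discount, take expectations and sum. The conditional cost is at most
$$W_0(x)+E\sum_{s\ge1}\alpha^s(W_s-W_{s-1})(X_s).\tag{9}$$
Let $\tau_i$ be the first time at which draw $i$ is used to choose an action. The process $\alpha^sV(X_s)$ is a nonnegative supermartingale, so $E[\alpha^{\tau_i}V(X_{\tau_i});\,\tau_i<\infty]\le V(x)$. The terms of the sum in (9) vanish except at the times $\tau_i$. By (8), the quantity (9) is at most
$$J^*(x)+\Lambda V(x)\Big(\bar\sigma+5\sum_{i\le G}\sigma^{(i)}\Big).$$
Averaging over the draws with (7) bounds the loss by $24\Lambda8^d\bar\sigma V(x)$, which proves the theorem. ■

*Proof of Proposition 4:* Put $b=1-\alpha+\alpha q$. The constraints of the ALP are
$$r_1\le0,\qquad r_2\le\alpha r_1,\qquad r_2\le\gamma H,\qquad br_2\le-2+\alpha qr_1.$$
The point $(0,-2/b)$ is feasible and dominates every feasible point. The vector $\Phi^Tc$ is nonnegative and nonzero, so an optimal solution has $r_1=0$ or $r_2=-2/b$. In the second case, the last constraint forces $r_1=0$ as well. At $x$, exiting thus has value $0$, while staying has value $\gamma+\alpha r_2\le\gamma-2\alpha/b<0$. The greedy policy stays forever. ■

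*Proof of Proposition 5:* Use only the constant feature, with states $o$ and $x$. State $o$ is absorbing and costs nothing. In $x$, exiting to $o$ costs $2$ and staying costs $\gamma\in(2(1-\alpha),2)$. Then $J^*=(0,2)$ and $\epsilon=1$. Every greedy policy minimizes the immediate cost, so it stays and loses $\gamma H-2$. This tends to $2\alpha H$ as $\gamma\to2$. ■

*Proof of Proposition 6:* Let $k=d-1$. For each $w\in\{0,1\}^k$ there is a main state $w$ and a copy $w'$, both with features $(1,w)$. In a main state, one may flip any one coordinate at cost $1$, moving to another main state. The copy $w'$ has a single action, which leads to $w$ at no cost. For $\theta\in\{0,1\}^k$, the instance $M_\theta$ has in addition a free self-loop at the main state $\theta$. Fix any initial distribution $\nu$.

The constraint of this self-loop is the same as that of the copy $\theta'$. Hence $R$ does not depend on $\theta$, and by symmetry neither does $\epsilon$. The rule receives the same input for all $\theta$.

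If $w$ is at Hamming distance $j$ from $\theta$, then $J^*(w)=\sum_{i=0}^{j-1}\alpha^i$ and $J^*(w')=\sum_{i=1}^j\alpha^i$. Since $1-\alpha^i\le i(1-\alpha)$, both lie between $j-(1-\alpha)k(k+1)/2$ and $j$. As $j$ is an affine function of $w$,
$$J^*\le k,\qquad\epsilon H\le k(k+1)/4 .$$

Fix a policy returned by the rule, and run it in the MDP without any self-loop. Let $\tau_\theta$ be the time of its first visit to the main state $\theta$. Up to that time, its run in $M_\theta$ has the same law. Put $L=2Cd^2\le H$. At most $L$ states are visited before time $L$, so $\sum_\theta\Pr(\tau_\theta<L)\le L$. Thus $\Pr(\tau_\theta<L)>1/2$ for at most $2L$ values of $\theta$.

For every other $\theta$, with probability at least $1/2$ the policy pays $1$ at each of the times $1,\dots,L-1$. Its loss in $M_\theta$ is then at least
$$\frac12\sum_{i=1}^{L-1}\alpha^i-k\ \ge\ \frac{L-1}4-k\ >\ \frac{Ck(k+1)}4\ \ge\ C\epsilon H.$$
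The first inequality uses $\alpha^i\ge1-i/L$. The second uses $Cd^2\ge4k$ and $Cd^2>Ck(k+1)+1$. Each policy therefore succeeds for at most $2L$ of the $2^k$ instances. Averaging over the rule, some $\theta$ has success probability at most $2L/2^k=8Cd^2\,2^{-d}$. ■

## VII. Conclusions

The quadratic dependence on the horizon in the bound of de Farias and Weber is unavoidable for policies greedy with respect to optimal solutions of the ALP. Extrapolating near-optimal solutions gives a linear dependence with the optimal leading constant, and the initial distribution can then serve as cost vector. The method is not polynomial in the number of features, and Proposition 6 shows that no polyhedral rule with such a guarantee can be. For large constants in the loss, our bounds place the base of the exponential between $2$ and $4$. Its exact value remains open, and we have not treated programs with sampled constraints.
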